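\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\TM}{TM}

\title{On the Price of Omniscience in Byzantine Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Byzantine workers are often described as omniscient, whereas a data poisoner chooses its distribution without seeing the honest samples. Farhadkhani, Guerraoui, Gupta and Pinot studied both threats for smooth losses that satisfy the Polyak--\L{}ojasiewicz (PL) inequality with condition number $K$. They obtained a $1/T$ convergence rate against both, in any dimension, where $T$ is the number of samples per worker. Their analysis requires that the adversary cannot see a sample before it is used. We determine what happens when it can. Under the same assumptions on the loss, and with identically distributed workers, the optimal dimension-free rate drops to $T^{-\Theta(1/K)}$. Reducing the error from $Q_0$ to $\varepsilon$ then takes $(Q_0/\varepsilon)^{\Theta(K)}$ samples, exponentially more than under data poisoning. The lower bound holds for every algorithm, with a single faulty worker, in dimension polynomial in the sample size. For stationary points of smooth losses, the corresponding complexity is $\exp(\Theta(LQ_0/\varepsilon^2))$. The main tool is a family of PL functions that magnify a tiny, unavoidable estimation error by a factor exponential in $K$.
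\end{abstract}

\section{Introduction}

In distributed machine learning (ML), a server trains a model $\theta\in\R^d$ with the help of $n$ workers. Each honest worker holds $T$ independent samples from a distribution $\mathcal D$. Given a loss $q(\theta,x)$, the server wants to minimize
\[
Q(\theta):=\E_{x\sim\mathcal D}\,[q(\theta,x)].
\]
Up to $f<n/2$ of the workers are faulty, and the server does not know which.

\subsection{Background: robust optimization of PL losses}

Suppose that $Q$ is $L$-smooth and $\mu$-PL, that stochastic gradients have variance at most $\sigma^2$, and that the initial error is at most $Q_0$. Write $K=L/\mu$. Farhadkhani, Guerraoui, Gupta and Pinot~\cite[Corollary 1]{FGGP} analyzed distributed stochastic gradient descent (SGD) with momentum and trimmed mean, using one sample per worker and iteration. When $f/n$ is bounded away from $1/2$, it reaches expected error $\mathcal O(\varepsilon)$ with
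\begin{equation}\label{eq:known}
T\in\mathcal O\Big(\frac{1+f}{n}\cdot\frac{K\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}{\varepsilon}\Big),
\end{equation}
whatever the dimension. They also gave a lower bound under data poisoning that matches~\eqref{eq:known} up to a factor $K$. They concluded that protection against Byzantine workers comes at essentially no extra cost.

\subsection{What the adversary knows}

The two threats differ both in what a faulty worker may do and in what it knows. We distinguish three models.
\begin{enumerate}
\item \textbf{Data poisoning.} A faulty worker runs the prescribed algorithm on samples from an arbitrary distribution, chosen independently of the honest samples.
\item \textbf{Causal Byzantine failure.} A faulty worker sends arbitrary messages. It learns each honest sample only in the iteration where that sample is used.
\item \textbf{Omniscient Byzantine failure.} A faulty worker sends arbitrary messages and knows the honest datasets from the start.
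\end{enumerate}
The proof of~\eqref{eq:known} uses the independence of each new sample from the current model, so it covers the first two models. The third is the classical model of Byzantine statistical learning~\cite{CSX,Yin}. It is the relevant one when the training data are public or may have leaked. The analyses in~\cite{CSX,Yin} rely on uniform convergence, and their bounds grow with $d$.

\subsection{Omniscience vs data poisoning}

The authors of~\cite{FGGP} single out omniscience as the reason why the Byzantine model may be too expensive to defend against. Their theorem shows that arbitrary messages are cheap to tolerate. It leaves the following question open.
\begin{center}
\emph{How much more does it cost to tolerate a worker that knows the honest data?}
\end{center}
We show that the additive term $K\log(Q_0/\varepsilon)$ of~\eqref{eq:known} moves into the exponent.

\subsection{Main results}

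Let $\nu=\min\{1,\sigma^2/(LQ_0)\}$, and let $K$ exceed an absolute constant.
\begin{enumerate}
\item \textbf{Lower bound (Theorem~\ref{thm:lower}).} For every algorithm, an omniscient adversary can force an error above
\[
\frac{Q_0}{8}\Big(\frac{\nu}{nT}\Big)^{\mathcal O(1/K)}
\]
with probability at least $f/(2n)$. The algorithm may use unlimited computation and may collect all the data at the server.
\item \textbf{Matching upper bound (Theorem~\ref{thm:upper}).} A one-round first-order algorithm attains the rate $T^{-\Omega(1/K)}$. For fixed $n$, $f$ and $\sigma^2/(LQ_0)$, and failure probability below $f/(2n)$, the optimal dimension-free sample complexity is therefore
\[
(Q_0/\varepsilon)^{\Theta(K)}.
\]
\item \textbf{Beyond PL (Corollary~\ref{cor:smooth}).} For smooth losses, the optimal dimension-free complexity of finding an $\varepsilon$-stationary point is $\exp(\Theta(LQ_0/\varepsilon^2))$. In the first two models it is polynomial~\cite{Fixing,Shi}.
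\end{enumerate}
In our attack, the faulty workers follow the protocol on forged datasets. The whole gap is thus caused by what they know.

\subsection{Key elements of the proof}

We start from the problem of finding a point in a convex body $Z$. One face of $Z$ is observed through Gaussian noise. The other faces are so numerous that a few appear in no sample, as in the examples of Shalev-Shwartz et al.~\cite{SSSS} and Feldman~\cite{Feldman}. A faulty worker uses the normal of an unseen face as its noise. Any accurate output correlates with the noise of some worker, which is the principle behind tracing attacks~\cite{Tracing,Attias}. With probability about $f/n$, the output therefore violates an unseen face, but only by $1/\mathrm{poly}(nT)$.

The main work is to turn this small violation into a large loss. We build a PL function whose near-minimizers encode a point of $Z$ to precision $2^{-M}$. Its variables are a clock and a sequence of blocks, where block $j$ stores random Fourier features~\cite{RR} of the point at resolution $2^{-j}$. The gradient moves the clock forward when the blocks are consistent, and backward otherwise. A valley with a surrounding backflow also appears in Vavasis~\cite{Vavasis}.

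With a single consistency penalty, $k$ doublings of the resolution would need a well of depth $k$ and width $1$. This gives $K\approx k^2$ and only the exponent $\sqrt K$. We use nested penalties instead. They are attached to dyadically spaced checkpoints, whose widths grow like the square root of their age. This gives $K\approx k$. The spacing is inspired by checkpointing in reversible computation~\cite{Bennett}.

\subsection{Scope of the results}

Our bounds match up to a constant factor in the exponent, and up to polynomial factors in $n$ and $\sigma^2/(LQ_0)$. The hard losses are built for the purpose, and are non-convex and high-dimensional. The results do not contradict~\eqref{eq:known}, which concerns a weaker adversary.

\subsection{Other related work}

The closest work is by Boudou et al.~\cite{Boudou}. They show that Byzantine failures hurt the stability and generalization of robust gradient descent more than poisoning does. Their gap is polynomial in $f/n$ and concerns a particular aggregation rule. Dimension-free guarantees with fresh samples go back to Alistarh et al.~\cite{AAL}.

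In robust statistics, adversaries that see the sample are equivalent to those that do not, up to factors polynomial in the sample size and in the bit length of a data point~\cite{BLMT,BV}. Separations are known for mean testing~\cite{Canonne} and for learning a class of distributions on an infinite domain~\cite{LBK}. Gao et al.~\cite{Gao} give dimension-dependent rates for convex optimization against an adversary that sees the sample. Ahn et al.~\cite{Ahn} study how far independent runs of a convex optimization method can drift apart. Yue et al.~\cite{Yue} prove the $\Omega(K\log(Q_0/\varepsilon))$ query lower bound for PL functions without faults.

\subsection{Paper organization}

Section~\ref{sec:model} states the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds. Section~\ref{sec:roadmap} derives the lower bound from three lemmas, which are proved in Appendices~\ref{app:amp}--\ref{app:attack}. Section~\ref{sec:ext} treats general smooth losses and partially-poisonous data, and Section~\ref{sec:end} lists open problems.

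\section{Problem Statement and Assumptions}\label{sec:model}

Let $1\le f<n/2$. An \emph{algorithm} is any randomized protocol in which each honest worker accesses $\mathcal D$ only through its $T$ samples. It may know $q$ and all the numerical parameters, and it outputs a model $\hat\theta$. The faulty workers may know $\mathcal D$ and all the honest samples. Our lower bound does not require them to know the coins of the algorithm.

We assume that $Q$ attains its minimum $Q^*$, that $Q(0)-Q^*\le Q_0$, and that $\E[\nabla q(\theta,x)]=\nabla Q(\theta)$. The \emph{error} is $Q(\hat\theta)-Q^*$.

\begin{assumption}[Smoothness]\label{as:L}
$\nabla Q$ is $L$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}[PL-condition]\label{as:PL}
$\norm{\nabla Q(\theta)}^2\ge2\mu\,(Q(\theta)-Q^*)$ for every $\theta$.
\end{assumption}
\begin{assumption}[Stochasticity]\label{as:var}
$\E\norm{\nabla q(\theta,x)-\nabla Q(\theta)}^2\le\sigma^2$ for every $\theta$.
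\end{assumption}

These are the assumptions of~\cite{FGGP} with heterogeneity $\zeta=0$. Our lower bound therefore also applies under any bound on heterogeneity. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Lower Bound with Omniscient Byzantine Failure}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $K_0$ and $C_*$ with the following property. Let $1\le f<n/2$, $T\ge1$ and $L,\mu,\sigma,Q_0>0$, with $K=L/\mu\ge K_0$. Let $\nu=\min\{1,\sigma^2/(LQ_0)\}$ and $d\ge(KnT/\nu)^{C_*}$. There is a loss $q$ such that, for every algorithm, some distribution satisfying Assumptions~\ref{as:L}--\ref{as:var} and some omniscient attack give
\[
\Pr\left[\,Q(\hat\theta)-Q^*>\frac{Q_0}{8}\Big(\frac{\nu}{nT}\Big)^{C_*/K}\right]\ \ge\ \frac{f}{2n}.
\]
In particular, the expected error is at least $\frac{f}{16n}\,Q_0\,(\nu/(nT))^{C_*/K}$.
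\end{theorem}

For instance, take three workers, one of them faulty, and $\sigma^2=LQ_0$. Under poisoning, $\mathcal O(K^2)$ samples reduce the expected error to $Q_0/100$ by~\eqref{eq:known}. If the faulty worker has read the other two datasets, a dimension-free guarantee of this error needs $e^{\Omega(K)}$ samples.

\section{Upper Bound with Omniscient Byzantine Failure}\label{sec:upper}

\subsection{Algorithm Description}

The algorithm never lets one worker influence the points at which another computes gradients. It has two parameters $R$ and $B$, and uses $T=RB$ samples per worker.
\begin{quote}
\textbf{Algorithm 1.} Each worker $i$ starts from $\theta^{(i)}_0=0$ and runs $R$ steps of SGD on its own, with step size $1/L$ and a new batch of $B$ samples at each step. The server outputs $\hat\theta=\TM(\theta_R^{(1)},\dots,\theta_R^{(n)})$.
\end{quote}
In each coordinate, the trimmed mean $\TM$ discards the $f$ smallest and $f$ largest values and averages the rest. Robust one-shot aggregation is a known scheme~\cite{Feng,Yin}, and our analysis uses the usual expansion bound for gradient steps~\cite{HRS}. Theorem~\ref{thm:lower} shows that no algorithm avoids the resulting exponential factor.

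\subsection{Formal Statement}

Let $\lambda=\frac{6f}{n-2f}\big(1+\frac{f}{n-2f}\big)$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:L}--\ref{as:var} and any omniscient attack, Algorithm 1 satisfies
\[
Q(\hat\theta)-Q^*\le2e^{-R/K}Q_0+X,\qquad\text{where } X\ge0 \text{ and } \E X\le\frac{(1+\lambda)4^R\sigma^2}{LB}.
\]
\end{theorem}

\begin{proof}
Let $\bar\theta_r$ be the iterates of exact gradient descent from $0$ with step size $1/L$. Smoothness and the PL inequality give $Q(\bar\theta_R)-Q^*\le e^{-R/K}Q_0$. The map $\theta\mapsto\theta-\nabla Q(\theta)/L$ is $2$-Lipschitz. So for an honest worker, $e_r=(\E\norm{\theta^{(i)}_r-\bar\theta_r}^2)^{1/2}$ satisfies $e_{r+1}\le2e_r+\sigma/(L\sqrt B)$, and $e_r\le2^r\sigma/(L\sqrt B)$.

By~\cite[Proposition 2]{Fixing}, for any vectors $z_1,\dots,z_n$ and any set $\mathcal H$ of $n-f$ indices with mean $\bar z$,
\[
\norm{\TM(z_1,\dots,z_n)-\bar z}^2\le\frac{\lambda}{n-f}\sum_{i\in\mathcal H}\norm{z_i-\bar z}^2 .
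\]
By the triangle and Cauchy--Schwarz inequalities, the same bound holds with any point in place of $\bar z$ and $1+\lambda$ in place of $\lambda$. Hence
\begin{equation}\label{eq:track}
\E\norm{\TM(\theta_r^{(1)},\dots,\theta_r^{(n)})-\bar\theta_r}^2\le\frac{(1+\lambda)4^r\sigma^2}{L^2B}.
\end{equation}
Finally, smoothness and $\norm{\nabla Q}^2\le2L(Q-Q^*)$ give
$Q(\hat\theta)-Q^*\le2(Q(\bar\theta_R)-Q^*)+L\norm{\hat\theta-\bar\theta_R}^2$.
\end{proof}

Let $T^*(\varepsilon,p)$ be the least $T$ such that, for every dimension and loss, some algorithm has error at most $\varepsilon$ with probability at least $1-p$, for all admissible distributions and omniscient attacks.

\begin{corollary}\label{cor:main}
If $K\ge K_0$, $0<\varepsilon\le Q_0$ and $0<p<f/(2n)$, then
\[
\frac{\nu}{n}\Big(\frac{Q_0}{8\varepsilon}\Big)^{K/C_*}\le\ T^*(\varepsilon,p)\ \le\Big(1+\frac{(1+\lambda)\sigma^2}{pLQ_0}\Big)\Big(\frac{4Q_0}{\varepsilon}\Big)^{4K}.
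\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $R=\lceil K\log(4Q_0/\varepsilon)\rceil$ and $B=\lceil2(1+\lambda)4^R\sigma^2/(pL\varepsilon)\rceil$, and apply Markov's inequality to $X$. With $x=4Q_0/\varepsilon\ge4$, we have $R\le x^K$ and $2\cdot4^R/\varepsilon\le x^{3K}/Q_0$.
\end{proof}

\begin{remark}
The condition on $p$ is sharp up to a factor $2$. An honest worker's own model has expected error at most $e^{-R/K}Q_0+\sigma^2/(2\mu B)$. Trusting one random worker thus achieves any fixed failure probability above $f/n$ with polynomial $T$. Non-convexity is also needed. For convex $Q$ the gradient step is $1$-Lipschitz, so $4^R$ can be replaced by $R^2$ in Theorem~\ref{thm:upper}.
\end{remark}

\section{Roadmap to Proving Theorem~\ref{thm:lower}}\label{sec:roadmap}

Let $\Ball$ be the closed unit ball of an auxiliary space $\R^D$.

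\paragraph{Encoding a convex body in a PL function.}
The first lemma is the core of the proof. Each constant-factor decrease of the loss certifies $\Omega(k)$ more bits of precision, while the condition number is only $\mathcal O(k)$.

\begin{lemma}\label{lem:amp}
There are positive absolute constants $k_0,L_0,\mu_0$ and $C_0\ge1$ such that the following holds for all integers $k\ge k_0$ and $D\ge M\ge1$. There are $d_0\le CMD^4$, a point $\theta_{\rm init}\in\R^{d_0}$, a Borel map $\Dec:\R^{d_0}\to\Ball$, and, for each nonempty compact convex $Z\subseteq\Ball$, a function $F_Z:\R^{d_0}\to\R$ such that:
\begin{enumerate}
\item[(a)] $\nabla F_Z$ is $L_0$-Lipschitz;
\item[(b)] $\min F_Z=0$, $F_Z(\theta_{\rm init})=k/2$, and $\norm{\nabla F_Z}^2\ge2(\mu_0/k)F_Z$;
\item[(c)] if $F_Z(\theta)\le ke^{-2M/k}/8$, then $\dist(\Dec(\theta),Z)\le C_02^{-M}$.
\end{enumerate}
\end{lemma}

\paragraph{Noisy descriptions of the body.}
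Fix $\alpha,\beta,p_0\in(0,1)$. For $g\in\R^D$ and a finite set $V\subset\R^D$, let
\[
Z(g,V)=\{z\in\Ball:\ \ip gz\ge\tfrac14,\ \text{ and }\ip wz\le\alpha\text{ for all }w\in V\},
\]
replaced by $\{0\}$ if it is empty. Call a pair $(u,W)$ \emph{regular} if $0.9\le\norm u^2\le4$ and $\ip wu\le\alpha$ for all $w\in W$. In that case $u/2\in Z(u,W)$.

A \emph{description} of $(u,W)$ is a random pair $(g,V)$. Here $g=u+\beta\xi$ with $\xi\sim\mathcal N(0,I/D)$, and $V$ is obtained by deleting each element of $W$ independently with probability $p_0$. The functions $F_{Z(g,V)}$ and $F_{Z(u,W)}$ can differ greatly at some points. At any \emph{fixed} point, however, their gradients are close, and Assumption~\ref{as:var} asks for no more.

\begin{lemma}\label{lem:var}
There is an absolute constant $\beta_0>0$ such that the following holds. If $(u,W)$ is regular, $\beta\le\beta_0$, $D\ge M4^M/\beta$ and $p_0=\beta/(M(D+1))$, then for every $\theta$,
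\[
\E\norm{\nabla F_{Z(g,V)}(\theta)-\nabla F_{Z(u,W)}(\theta)}^2\le Ck^4\beta .
\]
\end{lemma}

\paragraph{The attack.}

\begin{lemma}\label{lem:attack}
Let $\alpha=\beta/(20n\sqrt T)$, $N=n\lceil10n^2p_0^{-nT}\rceil$ and $D\ge C\alpha^{-2}\log N$, with $C$ large enough. Consider any randomized rule that receives $T$ pairs $(g,V)$ from each worker and returns $z\in\Ball$. There is a joint law of $(u,W)$, of a set $\mathcal F$ of $f$ workers, and of the $nT$ pairs, such that:
\begin{enumerate}
\item[(a)] given $(u,W,\mathcal F)$, the pairs of the workers outside $\mathcal F$ are independent descriptions of $(u,W)$;
\item[(b)] with probability at least $\frac fn-\frac1{4n}$, $(u,W)$ is regular and $\dist(z,Z(u,W))>\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}[Final step: proof of Theorem~\ref{thm:lower}]
For a small constant $c$, set
\[
k=\Big\lfloor\frac{\mu_0K}{L_0}\Big\rfloor,\quad \eta=\frac1{4n^2T},\quad\beta=\frac{c\nu\eta}{k^3},\quad\alpha=\frac{\beta}{20n\sqrt T},\quad M=\Big\lceil\log_2\frac{C_0}{\alpha}\Big\rceil,
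\]
and take $p_0$ and $N$ as in Lemmas~\ref{lem:var} and~\ref{lem:attack}. The numbers $1/\beta$, $1/\alpha$ and $2^M$ are polynomial in $KnT/\nu$, and $\log N\le CnT\log(DKnT/\nu)$. So all three lemmas apply with some $D$, and hence some $d_0$, polynomial in $KnT/\nu$. If $d>d_0$, the loss ignores the extra coordinates.

\emph{The distribution.} Data points are $C^1$ functions, and $q(\theta,x)=x(\theta)$. Given a regular $(u,W)$, write $F_*=F_{Z(u,W)}$. With probability $1-\eta$, a sample is $F_{Z(g,V)}$ for a new description $(g,V)$. With probability $\eta$, it is the fixed \emph{correction}
\[
F_*+\frac{1-\eta}{\eta}\big(F_*-\E F_{Z(g,V)}\big).
\]
The mean is exactly $F_*$. By Lemma~\ref{lem:var} and Jensen's inequality, the gradient variance is at most $Ck^4\beta/\eta$.

Now replace each function $x$ by $\theta\mapsto\frac{2Q_0}{k}\,x(\theta_{\rm init}+\kappa\theta)$, where $\kappa^2=kL/(2Q_0L_0)$. The resulting $Q$ is $L$-smooth, has PL constant $L\mu_0/(kL_0)\ge\mu$, and satisfies $Q(0)-Q^*=Q_0$. The variance is multiplied by $2LQ_0/(kL_0)$, so it is at most $\sigma^2$ when $c$ is small.

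\emph{The adversary.} The faulty workers run the protocol on forged datasets, so $\hat\theta$ is a randomized function of $nT$ data points. Apply Lemma~\ref{lem:attack} to the rule that converts each pair $(g,V)$ into a data point, runs the algorithm, and returns $\Dec(\theta_{\rm init}+\kappa\hat\theta)$. By averaging, we can fix a regular $(u,W)$ and a set $\mathcal F$ for which the event in (b) has conditional probability at least $f/n-1/(4n)$.

Replace each honest data point by the correction independently with probability $\eta$. The honest datasets now have exactly the required law. The probability that any point was replaced is at most $nT\eta=1/(4n)$. The adversary draws the forged datasets from their conditional law given the honest ones.

With probability at least $f/n-1/(2n)\ge f/(2n)$, the decoded point is therefore farther than $\alpha\ge C_02^{-M}$ from $Z(u,W)$. By Lemma~\ref{lem:amp}(c), the error then exceeds $\frac{Q_0}4e^{-2M/k}$. Since $M\le C\log k+C\log(nT/\nu)$, this is at least $\frac{Q_0}{8}(\nu/(nT))^{C_*/K}$ once $K_0$ and $C_*$ are large.
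\end{proof}

\section{Smooth Losses and Partially-Poisonous Data}\label{sec:ext}

\subsection{Stationary points}

The authors of~\cite{FGGP} ask how the two threats compare without the PL inequality. Against an omniscient adversary, the number of gradient descent steps again appears in the exponent.

\begin{corollary}\label{cor:smooth}
Suppose only Assumptions~\ref{as:L} and~\ref{as:var}. Let $0<\varepsilon^2\le LQ_0/(8K_0)$, $0<p<f/(2n)$ and $R=\lceil8LQ_0/\varepsilon^2\rceil$. The least $T$ that ensures $\norm{\nabla Q(\hat\theta)}\le\varepsilon$ with probability $1-p$, in every dimension, satisfies
\[
\frac\nu n\,2^{LQ_0/(8C_*\varepsilon^2)}\le T\le R\Big\lceil\frac{200(1+\lambda)4^R\sigma^2}{p\varepsilon^2}\Big\rceil .
\]
\end{corollary}

\begin{proof}
For a PL loss with $\mu=8\varepsilon^2/Q_0$, an $\varepsilon$-stationary point has error at most $Q_0/16$. Corollary~\ref{cor:main} gives the lower bound.

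For the upper bound, run Algorithm 1 with $B$ equal to the displayed ceiling, and let the workers send all their iterates. Let $\hat\theta_r$ be the trimmed mean at step $r$. By~\eqref{eq:track}, with probability at least $1-p$ we have $\norm{\hat\theta_r-\bar\theta_r}\le\varepsilon/(10L)$ for all $r\le R$. Some $r<R$ has $L\norm{\bar\theta_{r+1}-\bar\theta_r}=\norm{\nabla Q(\bar\theta_r)}\le\varepsilon/2$. Output the $\hat\theta_r$ that minimizes $\norm{\hat\theta_{r+1}-\hat\theta_r}$. Its gradient has norm at most $\varepsilon/2+5\varepsilon/10=\varepsilon$.
\end{proof}

\subsection{Partially-poisonous data}

Taking $n=m$, $f=b$ and $T=1$ in Theorem~\ref{thm:lower} gives a statement about a single dataset.

\begin{corollary}
Suppose that a dataset has $m-b$ clean points and $b$ points inserted by an adversary who has read the clean ones, where $1\le b<m/2$. If $K\ge K_0$ and $d\ge(Km/\nu)^{C_*}$, every algorithm has worst-case expected error at least $\frac{b}{16m}Q_0(\nu/m)^{C_*/K}$ under Assumptions~\ref{as:L}--\ref{as:var}.
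\end{corollary}

When the assumptions and the error refer to the \emph{empirical} distribution of the clean points, the optimal error is $\Theta(\frac bm\cdot\frac{\sigma^2}{\mu})$, for $b/m$ bounded away from $1/2$~\cite[Theorems 3 and 4]{FGGP}. This rate does not carry over to the population loss. Once $K\ge\log(m/\nu)$, the population error is $\Omega(\frac bmQ_0)$, and $Q_0$ can exceed $\sigma^2/\mu$ by a factor exponential in $K$.

\section{Concluding Remarks \& Open Problems}\label{sec:end}

For PL losses, Byzantine robustness has polynomial, dimension-free cost when honest samples stay hidden until they are used. When they do not, the optimal dimension-free cost is exponential in the condition number.

With heterogeneous workers, the proof of Theorem~\ref{thm:upper} goes through with $\zeta^2+\sigma^2/B$ in place of $\sigma^2/B$. It then leaves an error floor that depends on $Q_0$, instead of the floor $\frac fn\cdot\frac{\zeta^2}{\mu}$ of~\cite{FGGP}. We do not know whether this is necessary as $T\to\infty$. It is also open whether losses of standard architectures show a similar gap.

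\appendix

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Throughout, $k$ is large and $\delta\in(0,1/2)$ is a small absolute constant, fixed in Lemma~\ref{lem:tube}. Second derivatives of functions with locally Lipschitz gradients are understood almost everywhere.

\subsection{The construction}

\begin{lemma}[Features]\label{lem:feat}
For $D\ge M$ there is a smooth map $G:\R^D\to\R^{D'}$, with $D'\le CD^4$ and $G(0)=0$, such that $G$ and its first two derivatives have norm at most $2$, and
\[
\norm{G(z)-G(z')}\ge\tfrac13\min\{1,\norm{z-z'}\}\quad\text{whenever }\norm{z-z'}\le2^M .
\]
\end{lemma}

\begin{proof}
Let $G(z)=m^{-1/2}(e^{\mathrm i\ip{\varphi_l}{z}}-1)_{l\le m}\in\mathbb C^m$, with independent $\varphi_l\sim\mathcal N(0,I)$ and $m=\lceil CD^4\rceil$. Apply Chebyshev's inequality to the empirical second and fourth moment tensors in Frobenius norm. With probability at least $3/4$, every unit vector $h$ satisfies $\frac1m\sum_l\ip{\varphi_l}h^2\in[\frac12,2]$ and $\frac1m\sum_l\ip{\varphi_l}h^4\le4$. This gives the upper bounds.

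Next, $\norm{G(z)-G(z')}=\norm{G(h)}$ for $h=z-z'$. If $\norm h\le1$, the inequality $2-2\cos x\ge x^2-x^4/12$ gives $\norm{G(h)}^2\ge\norm h^2/6$. If $1\le\norm h\le2^M$, then $\E\norm{G(h)}^2\ge2-2e^{-1/2}>3/4$. This annulus has a $0.1$-net of size $e^{CD^2}$. By Hoeffding's inequality, $\norm G^2\ge1/2$ on the whole net with probability at least $3/4$. The Lipschitz bound then gives $\norm G\ge1/2$ on the annulus.
\end{proof}

Let $\omega$ be the step function equal to $0$ on $(-\infty,0]$, to $x^2/2$ on $[0,1]$, to $1-(2-x)^2/2$ on $[1,2]$, and to $1$ on $[2,\infty)$. It satisfies
\begin{equation}\label{eq:omega}
\omega'^2=2\min\{\omega,1-\omega\},\qquad\sum_{i\in\mathbb Z}\omega'(t-i)=1 .
\end{equation}
A model is $\theta=(\tau,y_0,\dots,y_M)$, with a \emph{clock} $\tau\in\R$ and \emph{blocks} $y_i\in\R^{D'}$.

\paragraph{Time.} Let $\gamma(t)=\exp(-\min\{t_+,M\}/k)$ and $\gamma_i=\gamma(i)$. Define the time $t=t(\tau)$ by $\tau=k-\int_0^t\gamma$. Thus
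\[
\tau=k\gamma(t)\quad\text{for }0\le t\le M,\qquad\tau=\gamma_M(M+k-t)\quad\text{for }t\ge M.
\]
We write $\gamma$ for $\gamma(t)$ and use dots for derivatives in $\tau$. Then $\dot t=-1/\gamma$ and $|\ddot t|\le1/(k\gamma^2)$. The \emph{stages} are the integers $i=1,\dots,M+3k$. Sums over stages satisfy $\sum_{i\ge j}\gamma_i\le Ck\gamma_j$ and $\sum_{i\ge j}\gamma_i^2\le Ck\gamma_j^2$.

\paragraph{Widths and amplitudes.} For $1\le j<M$, let $\Lambda_j$ be the largest power of two that divides $j$ and is at most $k$. Let $\Lambda_M=k$. With sums over stages, set $A_0=1$ and
\[
S_j=s_j^2=\gamma_j^2+\sum_{i>j}\gamma_i^2\,\omega(t-i)\quad(j\ge0),\qquad
A_j=\omega(t-j)\Big(\gamma_j^2+\sum_{j<i\le j+\Lambda_j}\gamma_i^2\,\omega(t-i)\Big)^{1/2}\quad(j\ge1).
\]
Block $j\ge1$ is born at time $j$. Its amplitude $A_j$ grows for about $\Lambda_j$ time units and then stays constant.

\paragraph{Tubes.} For $1\le j\le M$ and $z\in\Ball$, let
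\[
E_j(\tau,z)=\big(A_i\,G(2^{i-3}\delta z)\big)_{0\le i\le j},\qquad H_j(\theta,z)=\norm{y_{\le j}-E_j(\tau,z)}^2,
\]
\[
\Delta_j^2=\min_{z\in Z}H_j(\theta,z),\qquad\rho_j=\frac{\Delta_j^2}{\delta^2S_j},\qquad\psi_j=\omega(\rho_j-1).
\]
So $\psi_j$ is $0$ inside a tube around $E_j(\tau,Z)$ and $1$ outside a wider tube. As $j$ grows, $\Delta_j$ does not decrease and $S_j$ does not increase. Hence
\begin{equation}\label{eq:nest}
\rho_{j'}\ge\rho_j\,S_j/S_{j'}\quad\text{and}\quad\psi_{j'}\ge\psi_j\qquad\text{for }j'\ge j .
\end{equation}

\paragraph{Weights.} Stage $i$ has mass $b_i=\gamma_i^2(4-\arctan x_i)\in[2\gamma_i^2,6\gamma_i^2]$, where $x_i=\tau/(k\gamma_i)$. As it ages, this mass moves through the checkpoints
\[
J_\ell(i)=\min\{M,\,2^\ell\lceil i/2^\ell\rceil\},\qquad 0\le\ell\le\bar\ell:=\lfloor\log_2k\rfloor,
\]
which are nondecreasing in $\ell$. Let $\omega_{i,0}=\omega(t-i+2)$, let $\omega_{i,\ell}=\omega(2^{-\ell}(t-i)-2)$ for $1\le\ell\le\bar\ell$, and let $\omega_{i,\bar\ell+1}=0$. Set $\pi_{i,\ell}=\omega_{i,\ell}-\omega_{i,\ell+1}\ge0$. As a function of $t-i$, the weight $\pi_{i,\ell}$ is supported in $[-2,8]$ if $\ell=0$, in $[2^{\ell+1},2^{\ell+3}]$ if $0<\ell<\bar\ell$, and in $[2^{\ell+1},\infty)$ if $\ell=\bar\ell$. Define
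\[
\Psi_i=\sum_\ell\pi_{i,\ell}\,\psi_{J_\ell(i)},\qquad P=\sum_ib_i\Psi_i=\sum_{j=1}^Ma_j\psi_j,\qquad\text{where } a_j=\sum_{(i,\ell):\,J_\ell(i)=j}b_i\pi_{i,\ell}.
\]

\paragraph{Confinement.} Let $\varrho_0=\delta/4$ and $\varrho_i=2A_i$ for $i\ge1$. Block $i$ of $E_M(\tau,z)$ has norm at most $\varrho_i$. Let $\bar\varrho_i=\sup_t\varrho_i\le C\sqrt k\gamma_i$ and $h_i(x)=\int_0^{x}\min\{x',\gamma_i\}\,dx'$. Set
\[
Y=\sum_{i=0}^M\Big[h_i\big((\norm{y_i}-\varrho_i)_+\big)+\tfrac12(\norm{y_i}-\bar\varrho_i)_+^2\Big].
\]
The function of Lemma~\ref{lem:amp} is
\[
F_Z=\frac{\tau^2}{2k}+P+Y .
\]
It depends on $Z$ only through the $\psi_j$.

\subsection{Preliminary lemmas}

Let $v_j=\min\{k,1+(t-j)_+\}$ be the capped age of block $j$. Call tube $j$ \emph{active} if $t>j-3$, and in addition $t<j+9\Lambda_j$ or $\Lambda_j>k/2$.

\begin{lemma}[Schedule]\label{lem:sched}
The following hold, with constants independent of $\delta$.
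\begin{enumerate}
\item[(i)] $S_j\asymp\gamma_j^2v_j$, $\ S_{j-1}\le3S_j$, and $A_j\le s_j$.
\item[(ii)] Tube $j$ is active on the closed support of $a_j$. Moreover,
\[
\sum_{j'\ge j}a_{j'}\le CS_j,\qquad\sum_{j'\ge j}|\dot a_{j'}|\le Cs_j,\qquad\sum_{j'}|\ddot a_{j'}|\le C .
\]
\item[(iii)] $\sum_i|\dot A_i|\le C$, $\ \sum_i\gamma_i|\ddot A_i|\le C$, and $\sum_{i\le j}|\ddot A_i|\le C/s_j$.
\item[(iv)] If $j$ is active, then $|\dot S_j|\le Cs_j$, $|\ddot S_j|\le C$, and $A_{j'}\ge cs_j$ for some block $j'\in[j-5,j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sum in $S_j$ has at most $(t-j)_+$ nonzero terms and is at most $Ck\gamma_j^2$. Each stage with $j<i\le\min\{j+k,t-2\}$ contributes at least $e^{-2}\gamma_j^2$. Also $S_{j-1}\le\gamma_{j-1}^2+S_j\le3S_j$. The last claim is immediate.

(ii) Suppose that $t$ is in the support of $\pi_{i,\ell}$, and let $J=J_\ell(i)<i+2^\ell$. If $\ell=0$ then $t\ge J-2$, and otherwise $t-J>2^\ell$. If $J<M$, then $J\ge i$ and $\Lambda_J\ge2^\ell$, so $t-J\le8\Lambda_J$ or $\Lambda_J>k/2$. Hence $J$ is active.

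If also $J\ge j$, then $2^\ell\le v_j$, $\ j-v_j<i\le t+2$, and $\gamma\le C\gamma_j$. These stages have total mass at most $C\gamma_j^2v_j$, which is the first bound.

At a given level $\ell$, at most $C2^\ell$ of the $\pi_{i,\ell}$ are varying at time $t$. For these stages $\gamma_i\asymp\gamma$, and
\[
|\dot\pi_{i,\ell}|\le C2^{-\ell}/\gamma,\qquad|\ddot\pi_{i,\ell}|\le C4^{-\ell}/\gamma^2 .
\]
Also $|\dot b_i|\le\gamma_i/k$. So the second sum is at most
\[
\sum_{i>j-k}\gamma_i/k+C\gamma_j(1+\log_2v_j)\le Cs_j.
\]
In the third sum, the terms containing $\dot\pi_{i,\ell}$ or $\ddot\pi_{i,\ell}$ contribute at most $C2^{-\ell}$ at level $\ell$. The remaining terms total at most $\sum_i|\ddot b_i|\le2k^{-2}\sum_i\min\{|x_i|,1/|x_i|\}\le C/k$. The last step holds because $x_i$ is geometric with ratio $e^{1/k}$ for $i\le M$, and there are $3k$ further stages.

(iii) $A_i$ varies only when $i\ge1$ and $0\le t-i\le\Lambda_i+2$. Call such a block \emph{moving}. For a moving block, the expression under the square root is $\asymp\gamma^2v_i$, and its first two $t$-derivatives are $\mathcal O(\gamma^2)$. The factor $\omega(t-i)$ varies only when $v_i\le3$. Hence
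\[
|\dot A_i|\le Cv_i^{-1/2},\qquad|\ddot A_i|\le Cv_i^{-1/2}/\gamma .
\]
A moving block $i<M$ with $2^\ell\le1+t-i<2^{\ell+1}$ and $\ell\ge3$ is a multiple of $2^{\ell-1}$. So each dyadic range of ages contains $\mathcal O(1)$ moving blocks. Therefore $\sum v_i^{-1/2}\le Cv_j^{-1/2}$, where the sum is over moving $i\le j$. If there is such an $i$, then $\gamma_j\le\gamma_i\le C\gamma$. The three bounds follow.

(iv) We have $|\dot S_j|\le C\gamma$ and $|\ddot S_j|\le C$, and $\gamma\le Cs_j$ because $t>j-3$. If $t\ge j+2$, then $A_j^2\asymp\gamma_j^2\min\{\Lambda_j,v_j\}$, and activity gives $v_j\le10\Lambda_j$. So $j'=j$ works. If $t<j+2$, then $S_j\le3\gamma_j^2$, and $j'=\max\{0,j-5\}$ has $A_{j'}\ge\gamma_j$.
\end{proof}

Let $U_j=\{z\in\Ball:H_j(\theta,z)\le4\delta^2S_j\}$. This set does not depend on $Z$.

\begin{lemma}[One tube]\label{lem:tube}
If $\delta$ is a small enough absolute constant, the following hold whenever $j$ is active.
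\begin{enumerate}
\item[(i)] $U_j$ is convex and has diameter at most $C2^{-j}$. On $U_j$, the function $H_j(\theta,\cdot)$ is $c4^jS_j$-strongly convex and $\nabla_\theta H_j(\theta,\cdot)$ is $C2^js_j$-Lipschitz. The map $E_j(\tau,\cdot)$ is $C2^js_j$-Lipschitz on $\Ball$.
\item[(ii)] Where $\rho_j<4$, the minimizer $z_j\in Z$ is unique, and $\nabla\Delta_j^2=\nabla_\theta H_j(\theta,z_j)$ is locally $C$-Lipschitz. With $r_j=y_{\le j}-E_j(\tau,z_j)$, we have $\nabla_y\Delta_j^2=2r_j$ (padded with zeros) and $|\partial_\tau\Delta_j^2|\le C\Delta_j$.
\item[(iii)] Where $\rho_j<4$, every $z\in Z\cap U_j$ satisfies $\ip{r_j}{y_{\le j}-E_j(\tau,z)}\ge\Delta_j^2-\delta^2S_j/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Freeze $s=s_j$ at its value at the point considered, and use the variable $\tilde z=2^{j-3}\delta s\,z$. Block $i$ of $E_j$ is then $A_iG(2^{i-j}\tilde z/s)$, and $A_i^2\le3^{j-i}s^2$. By Lemmas~\ref{lem:feat} and~\ref{lem:sched}, near the current $\tau$ the first derivatives of $E_j$ in $(\tau,\tilde z)$ are at most $C$, the second derivatives are at most $C/s$, and
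\begin{equation}\label{eq:bilip}
\norm{E_j(\tau,z)-E_j(\tau,z')}\ge c\min\{s,\norm{\tilde z-\tilde z'}\}.
\end{equation}
These constants do not depend on $\delta$.

By~\eqref{eq:bilip}, $U_j$ has diameter at most $C\delta s$ in the variable $\tilde z$. So $\sqrt{H_j}\le C\delta s$ on its convex hull. There, all second derivatives of $H_j$ in $(\theta,\tilde z)$ are at most $C$, and the Hessian in $\tilde z$ is at least $(2c^2-C\delta)I\succeq c^2I$. This proves (i).

When $\rho_j<4$, all minimizers lie in $U_j$, so the minimizer is unique. Danskin's theorem then gives the formula for the gradient. The minimizers at two nearby models $\theta',\theta''$ also lie in $U_j$. Adding their optimality conditions and using strong convexity shows that they are within $C\norm{\theta'-\theta''}$ in the variable $\tilde z$. This proves (ii).

For (iii), optimality of $z_j$ gives $\ip{r_j}{\partial_{\tilde z}E_j\,(\tilde z-\tilde z_j)}\le0$. By Taylor's formula,
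\[
\ip{r_j}{E_j(\tau,z)-E_j(\tau,z_j)}\le2\delta s\cdot\frac Cs\,(C\delta s)^2\le\frac{\delta^2s^2}2 . \qedhere
\]
\end{proof}

From now on $\delta$ is fixed. For active $j$, the function $\psi_j$ is locally constant unless $1\le\rho_j\le3$. Lemmas~\ref{lem:sched}(iv) and~\ref{lem:tube}(ii) give
\begin{equation}\label{eq:psi}
\norm{\nabla\psi_j}\le C/s_j,\qquad\norm{\nabla^2\psi_j}\le C/S_j,\qquad|\partial_\tau\psi_j|\le C\norm{\nabla_y\psi_j}.
\end{equation}

\subsection{Smoothness}

Each $a_j\psi_j$ has a locally Lipschitz gradient, since $j$ is active on the support of $a_j$. Let $j_1$ be the first tube with $1\le\rho_j\le3$. By~\eqref{eq:nest}, every such tube has $S_j\ge S_{j_1}/3$. By~\eqref{eq:psi} and Lemma~\ref{lem:sched}(ii),
\[
\norm{\nabla^2P}\le\sum_j|\ddot a_j|+\frac C{s_{j_1}}\sum_{j\ge j_1}|\dot a_j|+\frac C{S_{j_1}}\sum_{j\ge j_1}a_j\le C .
\]
If there is no such tube, only the first sum is present.

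The gradient of $y\mapsto h_i((\norm y-\varrho)_+)$ is $1$-Lipschitz in $y$ and in $\varrho\ge0$, and $h_i'\le\gamma_i$. By Lemma~\ref{lem:sched}(iii),
\[
\norm{\nabla^2Y}\le C\Big(1+\sum_i\dot\varrho_i^2+\sum_i\gamma_i|\ddot\varrho_i|\Big)\le C.
\]
This proves Lemma~\ref{lem:amp}(a).

\subsection{The PL inequality}

Fix $\theta$ and let $\Gamma=\norm{\nabla F_Z(\theta)}$. We show that $F_Z(\theta)\le Ck\Gamma^2$.

\paragraph{Step 1: the forces on $y$ do not cancel.}
Let $j$ be the last tube with $a_j>0$ and $1<\rho_j<3$, and let $j'\le j$ be any such tube. Then $z_j\in Z\cap U_{j'}$, so Lemma~\ref{lem:tube}(iii) gives $\ip{r_{j'}}{r_j}\ge\Delta_{j'}^2/2$. Also $\Delta_j\le\sqrt3\,\delta s_{j'}\le\sqrt3\,\Delta_{j'}$. Therefore
\[
\ip{\nabla_y\psi_{j'}}{r_j}\ge\tfrac14\norm{\nabla_y\psi_{j'}}\,\norm{r_j}.
\]
The vector $\nabla_{y_i}Y$ is a nonnegative multiple of $y_i$ and vanishes unless $\norm{y_i}>\varrho_i$. Block $i$ of $E_j$ has norm at most $\varrho_i$, so $\ip{\nabla_yY}{r_j}\ge0$. Testing $\nabla_yF_Z$ against $r_j$, and then using the triangle inequality, yields
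\begin{equation}\label{eq:yforce}
\sum_{j'}a_{j'}\norm{\nabla_y\psi_{j'}}\le4\Gamma,\qquad\norm{\nabla_yY}\le5\Gamma .
\end{equation}
These bounds are trivial if there is no such $j$.

We have $\norm{\nabla_{y_i}Y}=\min\{(\norm{y_i}-\varrho_i)_+,\gamma_i\}+(\norm{y_i}-\bar\varrho_i)_+$. Since $\bar\varrho_i\le C\sqrt k\gamma_i$, the $i$-th term of $Y$ is at most $Ck\norm{\nabla_{y_i}Y}^2$. Hence $Y\le Ck\Gamma^2$.

\paragraph{Step 2: the force on the clock.}
Let $\Phi=-\sum_j\dot a_j\psi_j$. By~\eqref{eq:psi}, \eqref{eq:yforce} and Lemma~\ref{lem:sched}(iii), both $\sum_ja_j\partial_\tau\psi_j$ and $\partial_\tau Y$ are $\mathcal O(\Gamma)$. So
\begin{equation}\label{eq:clock}
|\tau/k-\Phi|\le C\Gamma .
\end{equation}
Summation by parts over $\ell$ gives
\[
\Phi=\frac1\gamma\sum_ib_i\,\omega'(t-i+2)\,\psi_{J_0(i)}
+\frac1\gamma\sum_i\sum_{\ell=1}^{\bar\ell}b_i\,(\partial_t\omega_{i,\ell})\big(\psi_{J_\ell(i)}-\psi_{J_{\ell-1}(i)}\big)
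+\frac1k\sum_i\frac{\gamma_i\Psi_i}{1+x_i^2}.
\]
All terms are nonnegative by~\eqref{eq:nest}.

\paragraph{Step 3: $F_Z\le Ck(\Gamma+\gamma)^2$.}
If $t<-1$, then $\Phi=0$. In this case, and also if $\tau<0$, inequality~\eqref{eq:clock} gives $|\tau|/k\le C\Gamma$. Otherwise $0\le\tau/k\le2\gamma$. So $|\tau|/k$ and $\Phi$ are always at most $C(\Gamma+\gamma)$. It remains to bound $P$.

If $P>0$, let $i_0$ be the first stage with $\Psi_{i_0}>0$. Then $P\le Ck\gamma_{i_0}^2$, so it suffices to prove $\gamma_{i_0}\le C(\Gamma+\gamma)$. Let $C_1$ be a large integer constant. If $\min\{t,M\}\le i_0+C_1k$, then $\gamma_{i_0}\le e^{C_1}\gamma$ and we are done.

Otherwise, some tube $j_0\le i_0+k$ has $\rho_{j_0}>1$, and $S_{j_0}\ge S_{i_0+k}\ge ck\gamma_{i_0}^2$. Consider the $k$ stages with $i_0+(C_1-1)k<i\le i_0+C_1k$. They satisfy $\gamma_i\ge e^{-C_1}\gamma_{i_0}$. For large $C_1$ they also satisfy $S_i\le Ck\gamma_i^2\le S_{j_0}/3$. By~\eqref{eq:nest}, they have $\psi_i=1$, and hence $\Psi_i=1$. If one of them has $|x_i|>1$, then $e^{-C_1}\gamma_{i_0}\le|\tau|/k$. If none does, the third sum in $\Phi$ is at least $e^{-C_1}\gamma_{i_0}/2$. Either way the claim follows.

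\paragraph{Step 4: small gradients.}
By Step 3, we may assume $\Gamma\le c_0\gamma$ for a small constant $c_0$. Then~\eqref{eq:yforce} gives
\begin{equation}\label{eq:conf}
\norm{y_i}\le\varrho_i+5c_0\gamma\qquad\text{for every block }i\le t+3 .
\end{equation}

We first exclude early and late times. If $t<-1$, then $\Phi=0$. If $-1\le t<1$, only tubes $j\le2$ carry weight, and blocks $1$ and $2$ are unborn. By~\eqref{eq:conf}, these tubes have $\Delta_j\le\delta/2+15c_0\le\delta s_j$, so again $\Phi=0$. As $\tau/k\ge\gamma$ for $t<1$, this contradicts~\eqref{eq:clock}. If $t\ge M+2k$, then $\tau/k\le-\gamma$ and $\Phi\ge0$, which also contradicts~\eqref{eq:clock}. Hence $1\le t<M+2k$.

Let $j=\min\{M,\lfloor t\rfloor\}$. We claim that
\begin{equation}\label{eq:front}
a_j\ge S_j\ge\gamma^2 .
\end{equation}
If $j<M$, then $S_j=\gamma_j^2$ and $\pi_{j,0}=1$. If $j=M$, each stage $i\ge M$ gives tube $M$ the weight $b_i\,\omega(t-i+2)$, and these weights add up to at least $S_M$. This proves the claim.

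By~\eqref{eq:omega}, $\norm{\nabla_y\psi_j}\ge c\min\{\psi_j,1-\psi_j\}^{1/2}/s_j$. With~\eqref{eq:yforce} and~\eqref{eq:front}, this gives
\[
\min\{\psi_j,1-\psi_j\}\le C\Gamma^2/S_j\le Cc_0^2 .
\]
Suppose that $\psi_j\ge0.9$. The stages $i\in(t,t+2)$ have $J_0(i)\ge j$. By~\eqref{eq:omega}, the first sum in $\Phi$ is then at least $1.8e^{-4/k}\gamma\ge1.5\gamma$. Since $\tau/k\le\gamma$, this contradicts~\eqref{eq:clock}. Therefore
\begin{equation}\label{eq:small}
\psi_j\le C\Gamma^2/S_j\le Cc_0^2 .
\end{equation}

Let $j^+=\min\{M,j+2\}$. No later tube carries weight. If $\psi_{j^+}<1$, then by~\eqref{eq:nest} every tube $j'\le j^+$ with $\psi_{j'}>0$ has $S_{j'}\le3S_{j^+}$. Applying Lemma~\ref{lem:sched}(ii) at the first such tube gives
\begin{equation}\label{eq:near}
P\le CS_{j^+}\psi_{j^+},\qquad\Phi\le Cs_{j^+}\psi_{j^+} .
\end{equation}

Suppose that $t<M$. The blocks after $j$ are unborn, so~\eqref{eq:conf} gives $\Delta_{j^+}\le\Delta_j+10c_0\gamma$. Also $e^{-2/k}s_j\le s_{j^+}\le\gamma$. By~\eqref{eq:small}, $\rho_j\le1+Cc_0$, and so $\psi_{j^+}\le C(c_0+1/k)$. Then~\eqref{eq:near} gives $\Phi\le\gamma/2$, whereas $\tau/k=\gamma$. This contradicts~\eqref{eq:clock}.

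Hence $t\ge M$ and $j=j^+=M$. By~\eqref{eq:small} and~\eqref{eq:near}, $P\le C\Gamma^2$ and $\Phi\le Cs_M\sqrt{\psi_M}\le C\Gamma$. By~\eqref{eq:clock}, $\tau^2/(2k)\le Ck\Gamma^2$. Together with $Y\le Ck\Gamma^2$, this proves the PL inequality.

\subsection{Minimum, initial point and decoder}

Clearly $F_Z\ge0$, with equality at $\tau=0$ and $y=E_M(0,z)$ for any $z\in Z$. Let $\theta_{\rm init}=(k,0)$. There $t=0$, only tube $1$ has weight, and $\Delta_1\le\delta/4$. So $F_Z(\theta_{\rm init})=k/2$, which completes (b).

Let $\Dec(\theta)$ be a Borel choice of a minimizer of $H_M(\theta,\cdot)$ over $\Ball$. Suppose that $F_Z(\theta)\le k\gamma_M^2/8$. Then $|\tau|\le k\gamma_M/2$, so $t\ge M+k/2$. As in~\eqref{eq:front}, $a_M\ge S_M\ge(k/2-2)\gamma_M^2$, which forces $\psi_M<1$. Thus $U_M$ contains both a point of $Z$ and $\Dec(\theta)$. Lemma~\ref{lem:tube}(i) gives (c). \qed

\section{Proof of Lemma~\ref{lem:var}}

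Fix $\theta$. By Lemma~\ref{lem:sched}, $\sum_j(a_j/s_j+|\dot a_j|)\le C\sum_js_j\le Ck^2$. So for two bodies $Z,Z'$ with tube functions $\psi_j,\psi_j'$,
\[
\norm{\nabla F_Z-\nabla F_{Z'}}\le Ck^2\max_{j\text{ active}}\big(|\psi_j-\psi_j'|+s_j\norm{\nabla\psi_j-\nabla\psi_j'}\big).
\]
By~\eqref{eq:psi}, the maximum is always at most $C$. It suffices to show that, for $Z(u,W)$ and $Z(g,V)$, it is at most $C\sqrt\beta$ with probability at least $1-3\beta$.

\paragraph{Replacing $u$ by $g$.}
For each active $j$ with $U_j\neq\emptyset$, fix a point $\bar z_j\in U_j$. These points are not random. By Chebyshev's inequality, with probability at least $1-2\beta$ we have $\norm\xi\le2$ and $|\ip\xi{\bar z_j}|\le2^{-M}$ for all these $j$. On this event, the diameter bound in Lemma~\ref{lem:tube}(i) gives
\[
|\ip{g-u}z|\le C\beta2^{-j}\qquad\text{for all }z\in U_j .
\]
The point $u/2$ lies in $\Ball$ and satisfies all the constraints from $W$. Its inner products with $u$ and with $g$ are at least $1/3$. So if $z\in U_j$ lies in one of the bodies $Z(u,W)$ and $Z(g,W)$, then moving it a fraction $C\beta2^{-j}$ of the way to $u/2$ puts it in the other. This changes $\sqrt{H_j}$ by at most $C\beta s_j$.

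If both bodies have $\rho_j\ge3$, both tube functions equal $1$ and have zero gradient. Otherwise, for $\beta_0$ small, both minimizers and their moved copies lie in $U_j$, and the two values of $\Delta_j$ differ by at most $C\beta s_j$. The moved copy of one minimizer is then $C\beta S_j$-optimal in the other body. By strong convexity, the two minimizers are within $C\sqrt\beta\,2^{-j}$ of each other. By Lemma~\ref{lem:tube}, the two values of $\nabla\Delta_j^2$ differ by at most $C\sqrt\beta\,s_j$. The chain rule gives the required bound $C\sqrt\beta$.

\paragraph{Replacing $W$ by $V$.}
Fix $g$ in the above event. For active $j$, let $h=\min\{\Delta_j^2,4\delta^2S_j\}$, computed for $Z(g,W)$. The set
\[
\{z\in\Ball:\ H_j(\theta,z)<h,\ \ip gz\ge\tfrac14\}
\]
is convex by Lemma~\ref{lem:tube}(i). It is disjoint from the intersection of the half-spaces $\{\ip wz\le\alpha\}$, $w\in W$. By Helly's theorem, it is already disjoint from the intersection of at most $D+1$ of them.

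With probability at least $1-M(D+1)p_0=1-\beta$, the set $V$ retains these half-spaces for every active $j$. In that case $H_j\ge h$ on $Z(g,V)\supseteq Z(g,W)$. If $h<4\delta^2S_j$, the two bodies have the same minimum and the same unique minimizer. Otherwise both have $\rho_j\ge4$. In both cases, $\psi_j(\theta)$ and $\nabla\psi_j(\theta)$ are unchanged. \qed

\section{Proof of Lemma~\ref{lem:attack}}\label{app:attack}

Draw the following independently:
\begin{itemize}
\item a uniformly random set $\mathcal F$ of $f$ workers;
\item vectors $u$, $w'_1,\dots,w'_N$ and $\xi_{i,r}$ for $i\le n$, $r\le T$, each from $\mathcal N(0,I/D)$;
\item sets $I_{i,r}\subseteq\{1,\dots,N\}$, each omitting every index independently with probability $p_0$.
\end{itemize}
The $r$-th pair of worker $i$ is $g_{i,r}=u+\beta\xi_{i,r}$ and $V_{i,r}=\{w_l':l\in I_{i,r}\}$. Let $\bar\xi_i=T^{-1/2}\sum_r\xi_{i,r}$, which has law $\mathcal N(0,I/D)$.

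Call an index \emph{unseen} if it lies in no $I_{i,r}$. If at least $f$ indices are unseen, form the list $W$ from $(w_l')$ by replacing the entries at the first $f$ unseen indices with the vectors $\bar\xi_i$, $i\in\mathcal F$. Otherwise let $W=(w'_l)$. In both cases, $V_{i,r}$ consists of the entries of $W$ indexed by $I_{i,r}$.

\paragraph{Proof of (a).}
Condition on $\mathcal F$, on $u$, on all the sets $I_{i,r}$, and on the $\xi_{i,r}$ with $i\notin\mathcal F$. The entries of $W$ are still independent $\mathcal N(0,I/D)$ vectors. Hence $W$ is independent of all these variables, which gives (a).

\paragraph{Proof of (b).}
The pairs do not depend on $\mathcal F$. So the first worker $i^*$ that maximizes $\ip{\bar\xi_i}z$ is independent of $\mathcal F$, and $\Pr[i^*\in\mathcal F]=f/n$.

Let $e=\frac1n\sum_i\bar\xi_i-20\alpha u$. Since $20\alpha=\beta/(n\sqrt T)$, this Gaussian vector is uncorrelated with every $g_{i,r}$. It is therefore independent of all the pairs, and so of $z$. Given $z$, the variable $\ip ez$ is a centered Gaussian of variance at most $1/D$.

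Each index is unseen independently with probability $p_0^{nT}$. Splitting the indices into $n$ equal groups shows that fewer than $f$ are unseen with probability at most $ne^{-10n^2}\le1/(8n)$. Since $D\ge C\alpha^{-2}\log N$, Gaussian tail bounds show that, except with probability $1/(8n)$,
\[
(u,W)\text{ is regular},\qquad\max_i\norm{\bar\xi_i}\le2,\qquad\ip ez\ge-\alpha/2 .
\]
So with probability at least $f/n-1/(4n)$, these three properties hold and $\bar\xi_{i^*}\in W$.

On this event, suppose that $\dist(z,Z(u,W))\le\alpha$. Since $n\ge3$, we have $\alpha\le1/60$, so $\ip uz\ge\frac14-2\alpha\ge\frac15$. Hence
\[
\ip{\bar\xi_{i^*}}z\ge\frac1n\sum_i\ip{\bar\xi_i}z=20\alpha\ip uz+\ip ez\ge\frac72\,\alpha .
\]
But $\bar\xi_{i^*}\in W$ and $\norm{\bar\xi_{i^*}}\le2$ imply $\ip{\bar\xi_{i^*}}z\le\alpha+2\alpha$. This contradiction proves (b). \qed

\end{document}
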